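# Learning Hierarchical Latent Class Models with Direct Effects in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent class analysis has two main remedies for local dependence. One adds latent variables and leads to hierarchical latent class (HLC) models. The other adds direct effects between manifest variables. Models that use both have unbounded treewidth, and their low-order marginals need not reflect the latent tree. We prove that such models can nevertheless be learned in polynomial time, given bounded degrees, bounded interaction strengths and a full-rank condition on the tree. Neither the tree nor the direct effects are known to the learner. The direct effects may join any variables, with any signs, and no decay of correlations is assumed. The algorithm recovers all probability ratios and the clusterings defined by the latent variables, apart from those in pendant subtrees of bounded size.

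**Keywords:** Model-based clustering, latent class models, local dependence, direct effects, latent structure discovery

## 1. Introduction

A latent class model explains the associations among categorical *manifest* variables by one *latent* variable, whose states are the clusters. It assumes that the manifest variables are independent within each cluster. Failure of this assumption is called *local dependence*.

One can respond by introducing more latent variables (Goodman, 1974), or by adding loglinear *direct effects* among the manifest variables (Hagenaars, 1988). Zhang (2004) made the first response systematic with *hierarchical latent class (HLC) models*, in which the latent variables are the interior nodes of a tree. His search algorithm succeeded on three of four real data sets. It failed on the house building data, for which the known well-fitting models contain direct effects. He ended by asking how learning can remain feasible for models richer than trees.

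The natural class to consider has both a latent tree and direct effects. The obstacle is that provable methods for latent trees read the tree from the marginals of a few variables at a time. Direct effects open paths around the tree, and these paths can weaken, cancel or imitate the correlations carried by the tree. Conditioning on a few variables does not block them.

### 1.1 Our Work

We give a polynomial-time algorithm for this class. To our knowledge it is the first to allow an unknown latent tree of arbitrary depth together with an arbitrary unknown graph of direct effects of bounded degree.

The starting point is that the tree structure reappears when one conditions on *all* the other manifest variables. Such conditional tables cannot be estimated by counting. We obtain substitutes for them from the bottom up, using three ideas.

1. The conditional table of a few variables in a subtree lies in a subspace determined by that subtree. A predictor that passes suitable calibration tests lies near the same subspace, however little is known about the rest of the model.
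2. Tests built from parameters with error $\varepsilon$, and from the derivatives in those parameters, give tables with error of order $\varepsilon^2$. Errors therefore do not accumulate from level to level.
3. Direct effects multiply the message of a subtree by scalars. The directions of the messages suffice to reconstruct the subtree.

### 1.2 Related Literature

Without direct effects, Chang (1996) proved identifiability of full-rank latent trees, and Mossel and Roch (2006) learned them in polynomial time. The latter is the closest result, and it is essentially the case of ours in which there are no direct effects. Cryan *et al.* (2001) and Kandiros *et al.* (2023) treat two-state trees without a rank condition.

Fully observed models of bounded degree can be learned without decay of correlations (Bresler, 2015; Klivans and Meka, 2017). For latent models with cycles, Anandkumar and Valluvan (2013) require large girth and decay of correlations. Bresler *et al.* (2019) require ferromagnetic interactions and small Markov blankets among the observed variables. In our models a Markov blanket can contain all the other manifest variables.

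Direct effects have been combined with a single class variable (Anandkumar *et al.*, 2012; Gordon *et al.*, 2023; Lee and Gu, 2026), and with Gaussian factors under incoherence conditions (Nussbaum and Giesen, 2019). Gordon *et al.* leave open the question of identifiability when both the latent and the visible variables have structure.

Several of our tools are borrowed. Determinant distances are due to Steel (1994), and rank tests for splits were used by Eriksson (2005). The calibration procedure is that of Hébert-Johnson *et al.* (2018), with tests similar to those of Gopalan *et al.* (2022). The use of derivatives is in the spirit of Newton's method.

### 1.3 Organization of Paper

Section 2 defines the models and states the results. Section 3 collects properties of messages. Section 4 shows how to estimate tables, and Section 5 describes the search. Conclusions are given in Section 6.

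## 2. HLC Models with Direct Effects

Let $T$ be an unrooted tree whose leaves are manifest variables $Y_1,\dots,Y_n$ with $q$ states. Each interior node $v$ is a latent variable $X_v$ with $k$ states, where $2\le k\le q$, and has between $3$ and $\Delta$ neighbors. Each edge $e$ carries a potential $\psi_e$. This is a matrix with entries in $[\beta,1]$ whose $k$-th singular value $\sigma_k$ is at least $\beta>0$.

Let $G$ be any graph on the leaves with maximum degree at most $d$. Two leaves are *linked* if they are adjacent in $G$. Each clique $C$ of $G$ carries a direct effect $\phi_C$ with values in $[\beta,1]$. The joint distribution is proportional to the product of all these factors. Hence

$$P(y)\propto\Phi(y)Z(y),\qquad \Phi(y)=\prod_C\phi_C(y_C),\qquad Z(y)=\sum_{\text{latent states}}\ \prod_e\psi_e .$$

The numbers $k,q,\Delta,d,\beta$ are arbitrary but fixed and known. A *constant* is a number that depends only on them. The learner receives i.i.d. records from $P$.

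**Theorem 1** *There is an algorithm that, given $\gamma\in(0,1)$, runs in time polynomial in $n$ and $1/\gamma$ and has the following property. With probability at least $9/10$ it returns an efficiently computable function $\hat P$ such that, for some $\kappa>0$,*

$$e^{-\gamma}P(y)\le\kappa\hat P(y)\le e^{\gamma}P(y)\quad\text{for every }y.$$

In particular, $\hat P$ normalized is within $O(\gamma)$ of $P$ in total variation. As is usual for Markov random fields, the normalizing constant is not computed.

**Theorem 2** *There is a constant $C$ for which the following holds. In polynomial time and with probability at least $9/10$, one can also produce a list of efficiently computable functions such that:*

1. *each function is within $\gamma$ of $y\mapsto P(X_v=\cdot\mid y)$ at every $y$, for some latent node $v$ and one fixed labeling of its states;*
2. *every latent node that has two branches with more than $C$ leaves is represented.*

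Some exception for small subtrees is necessary. For variables with values $\pm1$, the star-triangle identity gives

$$\sum_u e^{Ju(x+y_1+y_2)}=e^{\alpha+\alpha'(xy_1+xy_2+y_1y_2)}.$$

So the common parent of two leaves can sometimes be replaced by a direct effect.

## 3. Messages and Local Tables

### 3.1 Conventions

We assume that $n$ exceeds a large constant, since otherwise empirical frequencies suffice. The working accuracy is $\varepsilon=\gamma n^{-C_1}$, where the constant $C_1$ is chosen last. We describe the computations in real arithmetic. Polynomially many bits of precision are enough.

We write $O^*(\delta)$ for a quantity of size at most $\delta n^{O(1)}$. A number is *moderate* if its absolute value lies between $n^{-O(1)}$ and $n^{O(1)}$. A matrix of rank $k$ is *well conditioned* if $\sigma_1$ and $\sigma_k$ are moderate. Two nodes are *near* if their distance in $T$ is $O(\log n)$.

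The implicit constants, and the moderate thresholds $\tau_0,\tau_1,\dots$ below, never depend on $\varepsilon$ or on the stage of the algorithm. The thresholds are fixed in numerical order.

We use the following standard fact (Bochnak *et al.*, 1998, Section 2.6). A positive semialgebraic function of $\sigma\in(0,1)$ is at least $\sigma^{O(1)}$ for small $\sigma$. This applies to the minimum of a positive continuous semialgebraic function over compact sets $\mathcal K_\sigma$ that form a semialgebraic family. We call it the *semialgebraic bound* and use it only in constant dimension.

**Lemma 1** *Suppose a rooted tree has between $r$ and $n$ leaves, and every interior node has at least two children. Then $r$ of its leaves lie within distance $\log_2n+r$ of the root.*

**Proof:** Split subtrees at their roots until there are $r$ disjoint subtrees. This takes fewer than $r$ splits. In each subtree, keep moving to a child with the fewest leaves. Q.E.D.

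### 3.2 Local Tables

Let $uv$ be an edge with $u$ latent. The set $A$ of leaves on the side of $v$ is a *clade*, with *top* $v$ and *parent* $u$. Its *message* $m_A(y)\in\mathbb R^k$ is a row vector. The $h$-th entry is the product of the potentials on that side, including $\psi_{uv}$, summed over the latent states with $X_u=h$. The entries agree up to a factor $1/\beta$.

For an assignment $z$ to a set $I$ of leaves, $y[z]$ denotes $y$ with its coordinates in $I$ replaced by $z$. If $|I|$ is bounded, this replacement changes $\Phi$, $Z$ and each message by at most a constant factor.

Fix a base point $y^\circ$. A *local table* on a subset $I$ of a clade $R$ is a probability table proportional to

$$z\mapsto\Phi(y^\circ[z])\;m_R(y^\circ[z])\,\nu ,$$

where $\nu$ is a positive column vector whose entries agree up to a constant factor. The true conditional table of $Y_I$, given $y^\circ$ elsewhere, also counts as a local table. In that case $R$ is the set of all leaves.

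Let $\pi$ be the posterior of the latent variables at $y^\circ$ when everything beyond the parent of $R$ is replaced by the factor $\nu$. It is a Markov field on a tree. Write $p(i)$ for the neighbor of leaf $i$ and $\psi_i$ for the potential between them. Put $U_i(z,h)=\psi_i(h,z)/\psi_i(h,y_i^\circ)$. The local table is then proportional to

$$\Phi(y^\circ[z])\;\mathbb E_\pi\prod_{i\in I}U_i(z_i,X_{p(i)}).\tag{1}$$

Define the $q\times k$ matrix $L_{vi}(z,h)=\mathbb E_\pi[U_i(z,X_{p(i)})\mid X_v=h]$.

The *$ij$-slice* of a table is the $q\times q$ matrix obtained by fixing the other coordinates at $y^\circ$. Let $\operatorname{vol}(ij)$ be the product of its $k$ largest singular values.

**Lemma 2** *Consider a local table of bounded size.*

1. *Two distinct latent variables take any given pair of states with probability $\Omega(1)$ under $\pi$. The matrix $L_{vi}$ has rank $k$ and entries in $[\beta,1/\beta]$. It is well conditioned if $v$ is near $i$.*
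2. *The edges between latent nodes can be given lengths between two constants $0<\ell_0\le\ell_1$ so that, for unlinked $i$ and $j$,*
$$\operatorname{vol}(ij)=w_iw_je^{-\ell(i,j)}.$$
*Here $\ell(i,j)$ is the length of the path from $p(i)$ to $p(j)$, and $w_i=\Theta(1)$.*

**Proof:** The transition matrix $K_{uv}$ of $\pi$ along an edge is $\psi_{uv}$ with its rows and columns rescaled by factors $\Theta(1)$. Its entries and singular values are therefore $\Theta(1)$. Part 1 follows by multiplying along paths.

A stochastic matrix with entries $\Omega(1)$ has determinant at most $1-\Omega(1)$ in absolute value. So the length $-\frac12\log|\det K_{uv}\det K_{vu}|$ is $\Theta(1)$.

Let $\Pi_v$ be the diagonal matrix of the marginal of $X_v$. The joint probability matrix of $X_{p(i)}$ and $X_{p(j)}$ has absolute determinant

$$(\det\Pi_{p(i)}\det\Pi_{p(j)})^{1/2}e^{-\ell(i,j)}.$$

No clique contains both $i$ and $j$, so $\Phi$ only rescales the rows of $U_i$ and $U_j$ in (1). The slice is thus the joint matrix multiplied on its two sides by these rescaled matrices. Each contributes the product of its own singular values to the volume. Q.E.D.

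In particular, unlinked leaves have moderate volume exactly when they are near.

### 3.3 A Rigidity Property

**Lemma 3** *Let $J$ be a set of at least $\Delta^{k^2}$ leaves of a clade $A$. If $m_A(y^\circ[z])$ is a left eigenvector of a matrix $g$ for every $z\in[q]^J$, then $g$ is a multiple of the identity.*

**Proof:** Start at the last common ancestor of $J$. Descend into the child containing the most members of $J$, set aside one member from another child, and repeat. Read in reverse, this gives leaves $i_1,\dots,i_{k^2}$ and nodes $v_j$. The leaves $i_1,\dots,i_{j-1}$ lie below one child of $v_j$, and $i_j$ lies below another.

Suppose only $i_1,\dots,i_{j-1}$ have been changed from their base values. Setting $i_j$ to $z$ then multiplies the message by a matrix $D_j(z)$ that does not depend on those changes. This matrix is a positive diagonal matrix at $v_j$, conjugated by the invertible map from $v_j$ to the parent of $A$.

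Let $V_j$ be the span of the tensors $m\otimes m$, where $m$ ranges over the messages obtained by changing $i_1,\dots,i_j$. These spaces increase, and their dimensions lie between $1$ and $k^2$. Hence $V_j=V_{j-1}$ for some $j$.

This space is invariant under $D_j(z)\otimes D_j(z)$. That matrix is diagonalizable with positive eigenvalues, so the space is invariant under its real powers too. The relation $mg\wedge m=0$ is linear in $m\otimes m$. It therefore holds for $m=m_A(y^\circ)D_j(z)^\alpha$ for all real $\alpha$.

The corresponding eigenvalue is continuous in $\alpha$ and has finitely many possible values, so it is constant. Thus all the vectors $m_A(y^\circ)D_j(z)$ have the same eigenvalue as $m_A(y^\circ)$. They span $\mathbb R^k$ because the potentials have rank $k$. Q.E.D.

The proof uses only the degree bound and the positivity and full rank of the potentials.

## 4. Estimating Local Tables

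### 4.1 Pieces

A *piece* is either a single leaf, or a set $A$ of leaves partitioned into boundedly many smaller pieces. In the second case, let $A_0$ be the set of single leaves among the parts, called the *group* of $A$. Let $A_1,\dots,A_p$ be the other parts. The piece carries a multilinear map $T_A[z]:(\mathbb R^k)^p\to\mathbb R^k$ for each $z\in[q]^{A_0}$, and it computes

$$f_A(y)=T_A[y_{A_0}]\big(f_{A_1}(y),\dots,f_{A_p}(y)\big).$$

If all the sets in a piece are clades, their messages satisfy the same recursion with nonnegative maps $M_A[z]$. Such a piece is *correct* if each of its maps is within $\varepsilon$ of a map $T_A^*[z]$ of the form

$$T_A^*[z](u_1E_{A_1},\dots,u_pE_{A_p})=\lambda_A(z)\,M_A[z](u_1,\dots,u_p)\,E_A.\tag{2}$$

Here the matrices $E$ are well conditioned and the scalars $\lambda_A(z)$ are moderate. The exact maps $T^*$ compute $\lambda(y)m_A(y)E_A$, where $\lambda(y)$ is the product of the scalars of all the groups.

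**Lemma 4** *Replace the maps $T^*$ by complex maps within $\delta$ of them, where $\delta$ is below a suitable moderate bound. Then, for every $y$, the entries of $f_A(y)E_A^{-1}/\lambda(y)$ equal those of $m_A(y)$ up to factors $1+O^*(\delta)$.*

**Proof:** Undoing (2) turns the perturbation into one of size $O^*(\delta)$ in each $M_A[z]$. Suppose the inputs have entrywise relative errors $e_j$. The map $M_A[z]$ is nonnegative, and each entry of $m_A$ is $\Theta(\prod_j\|m_{A_j}\|)$. So the relative error $e$ of the output satisfies $1+e\le(1+O^*(\delta))\prod_j(1+e_j)$. There are at most $n$ maps. Q.E.D.

A *library* is a list of polynomially many pieces, any number of which may be incorrect. It *covers* a clade, or the set of all leaves, if that set is a disjoint union of at most $C_0$ single leaves and correct library pieces. The constant $C_0$ is fixed in Section 5.3.

### 4.2 Calibration

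Let $r_0$ be a constant exceeding the number of variables in every table used later.

**Lemma 5** *From a library and fresh records, one can compute in polynomial time a base point $y^\circ$ and tables $p_I$ for all $|I|\le r_0$. With probability at least $1-1/(20n)$ they satisfy the following.*

1. *Let $R$ be a covered clade, and let $I$ contain a leaf of $R$ near its top. Then $p_I$ is within $O^*(\varepsilon^2)$ of a table*
$$z\mapsto\Phi(y^\circ[z])\,m_R(y^\circ[z])\,\nu(z_{I\setminus R}),$$
*where each $\nu(\cdot)$ is positive with entries that agree up to a constant factor.*
2. *If the set of all leaves is covered, every $p_I$ is within $O^*(\varepsilon^2)$ of the true conditional table at $y^\circ$.*

**Proof:** Fix $I$. Let $p(y)$ be the true conditional table of $Y_I$ given the other coordinates of $y$. Let $y[1]$ denote $y$ with all coordinates in $I$ set to state $1$.

*Candidates.* A candidate consists of:

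- at most $C_0$ disjoint library pieces or leaves, with union $R$;
- maps that join them into one piece with function $f$;
- a function $\varphi$ of boundedly many coordinates.

The new numerical entries come from an $\varepsilon$-grid in a moderate range, so there are polynomially many candidates. Let $\theta$ list all numerical entries of a candidate, including those inside its library pieces.

Define a matrix $\Lambda_\theta(y)$ with rows $z\in[q]^I$ and columns $(z',h)\in[q]^{I\setminus R}\times[k]$. Its entry is

$$\varphi(y[z])\,f(y[z])_h\,/\,f(y[1])_1$$

if $z$ extends $z'$, and is zero otherwise. It does not depend on $y_I$. Let $Q_\theta(y)$ be the orthogonal projection onto the complement of its column space.

*A good candidate.* Take $R$ as in part 1. Let $\theta^*$ consist of the exact maps (2), with $E_R$ the identity, together with

$$\varphi(y)=\frac{\Phi(y)\,\lambda(y[1])}{\Phi(y[1])\,\lambda(y)}.$$

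This function involves only the cliques and groups that meet $I$. Some candidate $\theta$ is within $\varepsilon$ of $\theta^*$ in every entry.

The nonzero entries of $\Lambda^*=\Lambda_{\theta^*}$ are

$$\frac{\Phi(y[z])\,m_R(y[z])_h}{\Phi(y[1])\,m_R(y[1])_1}=\Theta(1).$$

Hence $p(y)=\Lambda^*(y)\nu(y)$, where all entries of $\nu(y)$ are at least $3c_0$ for a constant $c_0>0$. In particular $Q_{\theta^*}p=0$.

Since $I$ contains a leaf of $R$ near its top, Lemma 2 shows that the least singular value of $\Lambda^*(y)$ is moderate for every $y$. By Lemma 4 and Cauchy's estimates, the first two derivatives of $\Lambda_\theta$ are $O^*(1)$ in a ball of moderate radius around $\theta^*$. The same is then true of $Q_\theta$ for real $\theta$. Taylor's theorem gives, uniformly in $y$,

$$\tilde Q:=Q_\theta+\sum_j(\theta_j^*-\theta_j)\,\partial_jQ_\theta=Q_{\theta^*}+O^*(\varepsilon^2).\tag{3}$$

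*Tests.* For each candidate, form the following vector-valued functions of $y$ and a table $u$:

- $\xi(y,u)=D(y)^{\mathsf T}D'(y)u$, for all $D,D'$ among $Q_\theta$ and its first derivatives;
- $\xi(y,u)=w(y)\,\mathbf 1[\langle w(y),u\rangle<2c_0]$, for each row $w$ of the pseudoinverse $\Lambda_\theta^+$.

Set a test to zero wherever it is undefined or exceeds a fixed moderate bound. Choose the bound so that good candidates are unaffected.

We construct a table-valued predictor $\hat p(y)$, not depending on $y_I$, such that every test satisfies

$$\mathbb E\,\langle\xi(Y,\hat p(Y)),\ \hat p(Y)-p(Y)\rangle=O^*(\varepsilon^4).\tag{4}$$

The left side can be estimated from records, by replacing $p(Y)$ with the indicator vector of $Y_I$.

Scale the tests to have norm at most one, and start from the uniform table. Whenever the estimates reveal a test whose expectation exceeds $\varepsilon^4$ in absolute value, subtract $\pm\varepsilon^4\xi$ from $\hat p$, with the sign of that expectation, and project onto the probability simplex. This lowers $\mathbb E\|\hat p-p\|^2$ by at least $\varepsilon^8$. So there are at most $2\varepsilon^{-8}$ steps. We use fresh records at each step.

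*Consequences.* For a good candidate, $\tilde Q^{\mathsf T}\tilde Qu$ is a linear combination of tests with total coefficient $O^*(1)$. By (3) and (4),

$$\mathbb E\|\tilde Q\hat p\|^2=\mathbb E\langle\tilde Q\hat p,\tilde Qp\rangle+O^*(\varepsilon^4)\le O^*(\varepsilon^2)\big(\mathbb E\|\tilde Q\hat p\|^2\big)^{1/2}+O^*(\varepsilon^4).$$

It follows that $\mathbb E\|Q_{\theta^*}\hat p\|^2=O^*(\varepsilon^4)$.

Also $\langle w,p\rangle\ge3c_0-O^*(\varepsilon)$ everywhere. So (4) shows that $\langle w,\hat p\rangle<2c_0$ has probability $O^*(\varepsilon^4)$.

Let $y^\circ$ be a fresh record, and set $p_I=\hat p(y^\circ)$. Apply Markov's inequality and a union bound over the $n^{O(1)}$ pairs $(R,I)$. We find that $p_I$ is within $O^*(\varepsilon^2)$ of $\Lambda^*(y^\circ)\hat\nu$, where all entries of $\hat\nu$ are at least $c_0$. They are $O(1)$ because $p_I$ is a probability table. This proves part 1.

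For part 2, also include candidates that contain all the leaves and have a scalar output. The argument is the same, with $Z$ in place of $m_R$. Now $\Lambda^*$ has a single column, which is proportional to $p$. Q.E.D.

## 5. Searching for the Model

Fix the constants

$$r=\Delta^{k^2},\qquad s=r+8d+2,\qquad t=2d(\Delta sr+1)+4d+1.$$

### 5.1 Finding Clades

The first step specifies a large clade by a bounded amount of information. This keeps the library small.

A *guess* consists of leaves $a,a',c$ and sets $S_0,O$ of bounded size. Start with $S_0$. Add a leaf $l\notin O$ whenever there are $b\in\{a,a'\}$ and $2d+1$ current members $i\ne b$ that pass the following test:

> The table $p_{\{b,i,c,l\}}$, viewed as a matrix with rows $(b,i)$ and columns $(c,l)$, has $\sigma_{k+1}\ge\tau_0$.

The final set is the *closure* of the guess.

**Lemma 6** *Let $S\subset R$ be covered clades with latent tops at bounded distance. Suppose $R\setminus S$ has more than $2d$ leaves near these tops. Then $S$ is the closure of some guess.*

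**Proof:** Choose $a,a'$ near the top $v$ of $S$, in different child clades. Choose $c\in R\setminus S$ near $v$ and linked to neither. Let $S_0$ contain:

- the leaves $a,a'$ and all leaves of $S$ linked to them;
- $4d+1$ leaves near $v$ from each child clade, or the whole child clade if it is smaller.

Let $O$ contain $c$ and all leaves outside $S$ that are linked to $a$ or $a'$.

Suppose the current set lies in $S$, and let $l\notin S\cup O$. Among any $2d+1$ members, some $i$ is linked to neither $c$ nor $l$. The direct effects then only rescale the rows and columns of the matrix. By Lemma 5 applied to $S$, the matrix is within $O^*(\varepsilon^2)$ of rank $k$. So $l$ is not added.

We show by induction on depth that every $l\in S\setminus S_0$ is added. Let $A$ be the child clade containing $l$, and choose $b\notin A$. There are already $4d+1$ members in $A$ near $l$. If $l$ is near $v$, use those in $S_0$. Otherwise apply Lemma 1 to the ancestor $\lceil\log_2n\rceil+4d+2$ steps above $l$, which supplies leaves shallower than $l$. At least $2d+1$ of these members $i$ are linked to neither $c$ nor $l$.

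For such an $i$, let $w\neq v$ be the last common ancestor of $i$ and $l$. Apply Lemma 5 to $R$. By (1), up to error $O^*(\varepsilon^2)$ and row and column factors $\Theta(1)$, the matrix is

$$(L_{vb}\otimes L_{wi})\ \operatorname{diag}\big(\pi(X_v,X_w)\big)\ (L_{vc}\otimes L_{wl})^{\mathsf T}.$$

By Lemma 2 it has $k^2>k$ moderate singular values. It passes the test if $\tau_0$ is small enough. Q.E.D.

### 5.2 Building Pieces

**Lemma 7** *Suppose we are given a clade $S$ with a latent top, and a bounded set $H$ of at least $2t$ leaves outside $S$ and near its top. Suppose that for each $I\subset S\cup H$ with $|I|<r_0$ we know a local table to within $O^*(\varepsilon^2)$, all at the same base point. Then we can partition $S$ into at most $s$ correct pieces in polynomial time. If $|S|>s$, we can also merge these into one correct piece.*

**Proof:** We start with single leaves and merge repeatedly. Throughout, the current pieces are correct. There are three operations.

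*(a) Reading a message.* Let $A\subset S$ be a known clade. A *frame* consists of a leaf $a\in A$, a set $\zeta$ of $k$ of its states, and $t$ *helpers* in $(S\cup H)\setminus A$. For each helper $c$, the rows $\zeta$ of the table on $\{a,c\}$ must have $\sigma_k\ge\tau_1$. Call $a$ *exposed* if it has a frame.

An exposed leaf is near the top of $A$, because it is near some helper to which it is not linked.

Conversely, $A$ has at least $t+d$ outside leaves near its top. They lie in the side branches at its successive ancestors within $S$, or in $H$ if there are few ancestors. For a leaf $a$ near the top, choose $k$ well-conditioned rows of its matrix $L$. By Lemmas 1 and 2, we can fix $\tau_1$ so that any prescribed constant number of leaves of $A$ are exposed, provided $A$ has that many.

Fix a frame. Let $I\subset A$ contain $a$, with $d|I|<t/2$. For each helper $c$, view the table on $I\cup\{c\}$ as a matrix with rows $z\in[q]^I$. Let $N$ consist of the $k$ rows in which $a$ ranges over $\zeta$ and all other leaves have their base values. Multiply the matrix by $N^+$ on the right, and take the entrywise median over the helpers.

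If $c$ is linked to no member of $I$, the exact matrix factors as $W\Psi$. Here $W$ has rows

$$W(z)=\frac{\Phi(y^\circ[z])\,m_A(y^\circ[z])}{\Phi(y^\circ)\,\|m_A(y^\circ)\|},$$

and $\Psi$ is $k\times q$. The matrix $\Psi$ is well conditioned because $c$ is near $a$. Thus $N=N_0\Psi$, where $N_0$ consists of $k$ rows of $W$. The frame condition makes $N_0$ well conditioned, and $N_0$ depends on neither $I$ nor $c$.

Since $W\Psi N^+=WN_0^{-1}$, and most helpers are unlinked to $I$, the median is within $O^*(\varepsilon^2)$ of

$$F_A(z)=W(z)E_A,\qquad E_A=N_0^{-1}.\tag{5}$$

For a set $I$ not containing $a$, add $a$ and keep it at its base value.

*(b) Choosing what to merge.* Represent each piece by one leaf, which is the leaf of its frame unless the piece is a single leaf. These representatives and the members of $H$ are the *items*.

Call four distinct items $(a,l,c,l')$ *bad* if, in the table on these items, the four volumes below are at least $\tau_3$ and

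$$\log\frac{\operatorname{vol}(al)\operatorname{vol}(cl')}{\operatorname{vol}(al')\operatorname{vol}(cl)}<\ell_0.$$

Suppose these four pairs are unlinked. By Lemma 2, the exact logarithm is at least $2\ell_0$ if an edge separates $\{a,l\}$ from $\{c,l'\}$, and is at most zero otherwise.

Accept a set $B$ of representatives with $s<|B|\le\Delta s$ if both of the following hold.

1. Each member has volume below $\tau_2$ with at most $d$ other members.
2. There are no items $l\in B$ and $l'\notin B$ that occur in $2d+1$ bad quadruples with distinct $a\in B$ and distinct $c\notin B$.

If more than $s$ pieces remain, take a minimal clade containing more than $s$ of them. Its representatives are mutually near, so they satisfy condition 1 for a suitable $\tau_2$. In any bad quadruple, $a$ or $c$ must be one of the at most $2d$ leaves linked to $l$ or $l'$. Hence condition 2 holds, and some set is accepted.

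Conversely, let $B$ be accepted. Since $|B|>4d+2$, any two members have a common unlinked partner with both volumes at least $\tau_2$. So all members are near their last common ancestor $u$. Suppose the clade below $u$ contains an item outside $B$. Then it contains such an item $l'$ near $u$. To find it, contract each piece to a leaf and apply Lemma 1 to a branch hanging from the subtree spanned by $B$.

Choose $l\in B$ below a child of $u$ that contains at most half of $B$. There are at least $4d+1$ members $a$ of $B$ below other children. There are also $4d+1$ items $c$ near $u$ and outside its clade, found in side branches above $u$ or in $H$. Discard those linked to $l$ or $l'$, which leaves at least $2d+1$ of each kind.

No edge separates $\{a,l\}$ from $\{c,l'\}$. For a suitable $\tau_3$ these quadruples are therefore bad, contrary to condition 2. So the pieces of an accepted set form a clade.

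*(c) Merging.* Let a clade $A$ be the union of a group $A_0$ and larger pieces $A_1,\dots,A_p$, with at most $\Delta s$ parts in all. Fix a frame for $A$, and choose a set $J_j$ of $r$ exposed leaves in each $A_j$. For each $z_0\in[q]^{A_0}$, consider the linear equations

$$T\big(F_{A_1}(z_1),\dots,F_{A_p}(z_p)\big)\wedge F_A(z_0,z_1,\dots,z_p)=0,\qquad z_j\in[q]^{J_j},\tag{6}$$

in an unknown multilinear map $T$. They say that two vectors are parallel, so the scalars due to direct effects do not matter. By (5), the map $T^*=T^*_A[z_0]$ of (2) is a solution.

Every solution $T$ is a multiple of $T^*$. To see this, fix all arguments but the $j$-th. In that argument $T^*$ is invertible. Apply Lemma 3 to $T$ followed by the inverse of $T^*$. It shows that the ratio of the parallel vectors $T(\cdots)$ and $T^*(\cdots)$ does not depend on $z_j$. This holds for each $j$, so the ratio is constant. The vectors $F_{A_j}(z_j)$ span $\mathbb R^k$, which proves the claim. When $p=0$ it is immediate.

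The coefficients of (6) are determined by the following data, which have bounded size:

- the tree induced by the leaves involved and the parents of the clades, with paths contracted;
- the transition matrices and matrices $L$ on its edges, which have entries $\Theta(1)$ and $\sigma_k\ge\sigma$;
- changes of basis that, with their inverses, have norm at most $1/\sigma$;
- scalars $\Theta(1)$.

Here $\sigma$ is moderate, because all the leaves involved are near the top of $A$. Such data form compact semialgebraic sets, and the uniqueness argument applies throughout them. By the semialgebraic bound, the least nonzero singular value of (6) is moderate.

We take for $T_A[z_0]$ a unit-norm least-squares solution of the estimated system. It is within $O^*(\varepsilon^2)\le\varepsilon$ of a unit-norm exact solution, whose scalar $\lambda_A(z_0)$ is moderate. So the new piece is correct.

Repeat (b) and (c) until at most $s$ pieces remain. If several remain, one more use of (c) merges them. Q.E.D.

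### 5.3 The Algorithm

The algorithm starts with an empty library and performs $n$ rounds. In each round it does the following.

1. Compute tables from the current library by Lemma 5.
2. For every guess, compute its closure $S$.
3. For each such guess and each set $H$ of $2t$ leaves outside $S$, run the procedure of Lemma 7. As the table on $I$, use $p_{I\cup\{a\}}$, where $a$ comes from the guess. If $a\notin I$, fix it at its base value and normalize.
4. Replace the library by all the resulting pieces. Discard runs that cannot be completed.

**Lemma 8** *If the conclusion of Lemma 5 holds in every round, the final library covers the set of all leaves.*

**Proof:** Root $T$ at a latent node, and put $C_0=s\Delta^{2t+1}$. We show that after $j$ rounds the leaf set below every node of height at most $j+1$ is covered. For $j=0$, single leaves suffice.

Assume the claim for $j$, and take a node of height at most $j+2$. Cutting $2t+1$ levels below it divides its leaves into at most $\Delta^{2t+1}$ single leaves and clades $S$ with latent tops.

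Each such $S$ lies $2t$ levels below the top of a child clade $R$. Both $R$ and $S$ have height at most $j+1$, so both are covered. The side branches between their tops supply $2t$ near leaves for $H$. By Lemma 6, some guess has closure $S$. By Lemma 5, the tables used in step 3 approximate local tables of $R$. Lemma 7 then partitions $S$ into at most $s$ correct pieces. Q.E.D.

**Proof of Theorem 1:** After the $n$ rounds, apply Lemma 5 once more. All $n+1$ applications succeed with probability at least $9/10$. By Lemma 8, we now know all true conditional tables of bounded size at $y^\circ$, to within $O^*(\varepsilon^2)$.

*A first split.* Apply the acceptance test of Lemma 7(b), with all leaves as items and $2t$ in place of $s$. Some clade passes, as before.

Let $B$ be any accepted set. Its members are mutually near, so they span $O(\log n)$ nodes. Hence some branch hanging from this subtree has $\Omega(n/\log n)$ leaves. Root the tree in that branch. It supplies the items $c$ needed in the earlier argument, so $B$ is a clade.

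Let $S$ be the complement of $B$. Lemma 7 with $H=B$ gives a correct piece for $S$.

*Joining the two sides.* Write $Z(y)=m_S(y)\nu(y_B)$. Choose $2d|B|+1$ exposed leaves $a$ of $S$, each with its set $\zeta$ of states.

For each $a$, let $N_a$ be the well-conditioned matrix with rows $F_S(z)$, where $z\in\zeta$ is assigned to $a$. Divide the table on $\{a\}\cup B$ by its base entry, keep the rows $\zeta$, and multiply by $N_a^{-1}$ on the left. If $a$ is unlinked to $B$, the column indexed by $z_B$ is within $O^*(\varepsilon^2)$ of

$$\frac{\|m_S(y^\circ)\|\;\Phi(y^\circ[z_B])}{Z(y^\circ)\,\Phi(y^\circ)}\;E_S^{-1}\nu(z_B).$$

This does not depend on $a$. So the entrywise median $w(z_B)$ over $a$ has the same accuracy.

Put $\hat Z(y)=|f_S(y)w(y_B)|$. By Lemma 4, for every $y$,

$$\hat Z(y)=(1+O^*(\varepsilon))\,Z^*(y),\qquad Z^*(y)=Z(y)\prod_K\rho_K(y_K).\tag{7}$$

Here $K$ ranges over the groups of the piece and the set $B$, which we also call a group. The groups are known, disjoint and of bounded size. The functions $\rho_K$ are positive, and the ratios between values of each $\rho_K$ are moderate.

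*The direct effects.* The function $\Gamma=\log(P/Z^*)$ is a sum of functions of at most $g$ coordinates each, for a constant $g$. Inclusion-exclusion gives

$$\Gamma(y)=\sum_{|I|\le g}\ \sum_{J\subset I}(-1)^{|I\setminus J|}\,\Gamma(y^\circ[y_J]).$$

The tables and (7) give each difference $\Gamma(y^\circ[y_J])-\Gamma(y^\circ)$ to within $O^*(\varepsilon)$. There are $n^{O(1)}$ terms. So we obtain a function $\hat\Gamma$ within $O^*(\varepsilon)$ of $\Gamma-\Gamma(y^\circ)$ everywhere.

Return $\hat P=\hat Ze^{\hat\Gamma}$. It satisfies the stated bound when $C_1$ is large enough.

*Complexity.* There are $n^{O(1)}$ guesses and sets $H$, regardless of the previous library. Every library therefore has $n^{O(1)}$ pieces, each with $O(n)$ numerical entries. Each of the $n+1$ stages takes time polynomial in $n$ and $1/\varepsilon$. Q.E.D.

### 5.4 Recovering the Clusterings

**Proof of Theorem 2:** We use (7), with accuracy a sufficiently large constant power of $\gamma/n$.

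Consider triples of leaves $b_1,b_2,b_3$ from distinct groups. Keep a triple if all three slices of $\hat Z(y^\circ[z])/\hat Z(y^\circ)$ have volume at least $\tau_4$. By Lemma 2, the leaves of a retained triple are near the node $v$ at which their paths meet.

If a node has two branches with more than $C$ leaves, Lemma 1 supplies near leaves from three of its branches that lie in distinct groups. That triple is retained for a suitable $\tau_4$.

For a retained triple and any $y$,

$$\frac{Z^*(y[z_1,z_2,z_3])}{Z^*(y)}=\sum_hP(X_v=h\mid y)\prod_{j=1}^3L_j(z_j,h).$$

Here $L_j$ is $L_{vb_j}$ at base point $y$, with its rows rescaled by moderate positive factors. It is well conditioned, and its row $y_{b_j}$ consists of ones.

A three-way decomposition with nonzero weights and factors of full column rank is unique up to scaling and permutation (Kruskal, 1977). The rows of ones fix the scaling.

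Now restrict to decompositions whose weights, entries and singular values lie in $[\sigma,1/\sigma]$. By the semialgebraic bound, two of them that are at least $\sigma$ apart under every permutation give tables at least $\sigma^{O(1)}$ apart. A grid search in constant dimension therefore recovers the weights and factors to any prescribed inverse-polynomial accuracy.

It remains to label the states consistently. Move from $y^\circ$ to $y$ one coordinate at a time, and normalize the rows of each $L_j$ to sum to one. A change of one coordinate affects at most one of the three normalized factors, namely the one in its branch. The columns of each factor are a moderate distance apart. So exactly one permutation matches at least two factors with those at the previous point, and it is the correct one. Q.E.D.

## 6. Conclusions and Future Directions

We have shown that the two main remedies for local dependence can be combined without losing polynomial-time learnability. A full-rank HLC model can be learned, together with its clusterings, in the presence of arbitrary unknown direct effects of bounded degree and strength.

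The result has three limitations. First, the exponent of the running time is large, and no experiments have been carried out. A practical method might keep the calibration step and replace exhaustive enumeration by local search.

Second, all latent variables have the same cardinality and all edge potentials have full rank. Mossel and Roch (2006) showed that unrestricted singular models are as hard to learn as parity with noise. Which intermediate conditions suffice in the presence of direct effects is open.

Finally, our direct effects involve manifest variables only. It would be useful to allow effects that vary with the latent class, and manifest variables with several latent neighbors.
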